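\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Mis}{\mathsf{Mistake}}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\SLdim}{\mathsf{SLdim}}
\newcommand{\err}{\mathsf{err}}
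\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Randomized Online Strategic Classification:\\ A Characterization, and Why It Cannot Be a Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized learners for online classification of agents who manipulate their features along a known graph. The Strategic Littlestone Dimension gives the optimal deterministic mistake bound of every instance, and its randomized counterpart was left open. We give a two-sided answer.

First, we introduce the \emph{refutation price}, the value of a one-round game. On every finite feature space and at every horizon $T$, it determines the optimal randomized mistake bound up to a factor logarithmic in the size of the class. Combined with a Littlestone dimension, it determines that bound up to squaring and a logarithm of $T$ and the in-degree, whatever the size of the class. It also governs the best multiple of $\OPT$ achievable in the agnostic setting.

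Second, we show that no combinatorial dimension of the usual kind can take its place, even for undirected graphs and classes of Littlestone dimension two. It is NP-hard to distinguish a mistake bound of $2$ from an arbitrarily large constant. For one explicit instance, whether the mistake bound is at most $17$ or grows as $\sqrt T$ is independent of ZFC. Finally, the polynomial rates $T^\alpha$ that occur are exactly those with $\alpha\in[0,1/2]\cup\{1\}$.
\end{abstract}

\section{Introduction}

People who are subject to a classifier often change how they look to it. \emph{Strategic classification} \cite{HMPW} asks how to remain accurate when applicants, sellers or other \emph{agents} adjust their features in order to be accepted. A general way to describe the available adjustments is a \emph{manipulation graph} \cite{ZC}, whose edges lead from an agent's true features to the features that it can present.

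In the online problem \cite{ABY}, the learner publishes a classifier in each round and sees only the features presented in response. The classifier therefore determines both what the learner loses and what it finds out. For deterministic learners in the realizable setting, Ahmadi, Yang and Zhang \cite{AYZ} resolved this tension completely. For every hypothesis class $\cH$ and graph $G$, the optimal mistake bound is the depth $\SLdim(\cH,G)$ of the deepest shattered tree of a certain shape.

Randomization changes the picture. Without manipulation it saves at most a factor of two, and its exact value is again given by a tree dimension \cite{FHMM}. With manipulation it can save exponentially \cite{AYZ}. Ahmadi, Yang and Zhang therefore posed the characterization of randomized learners as an open problem. They also identified the obstacle. Their adversary chooses the agents' true features after simulating the learner's future, which is impossible against a learner that flips coins. Later work \cite{HMS} gave nearly tight randomized bounds for the worst instance with a given degree and Littlestone dimension. What governs an individual instance has remained unknown.

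\subsection{Our Results and Techniques}

Write $\M_T$ for the optimal expected number of mistakes in $T$ realizable rounds. Let $d$ be the Littlestone dimension of the labelings that $\cH$ induces after manipulation, and let $\Delta^+$ and $\Delta^-$ be the maximum out-degree and in-degree of $G$.

\paragraph{An instance-wise characterization through the refutation price.}
Suppose the learner is told that the agents come from a certain fixed population, which need not be realizable. It can try to \emph{tolerate} this population, by rarely erring on it. It can also try to \emph{refute} it, by playing so that every realizable population would look different. The refutation price $\kappa_T$ is the number of mistakes that the better option costs, for the worst population. On every finite feature space we prove (Theorem~\ref{thm:main})
\[
\kappa_T+\min\{d,T\}\ \lesssim\ \M_T+1\ \lesssim\ \kappa_T\Lambda,
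\qquad
\Lambda\triangleq1+\min\big\{\ln|\cH|,\ d\ln\big(1+T(\Delta^-+1)\big)\big\}.
\]
The lower bound replaces look-ahead by a change of measure, stopped according to the number of mistakes. The upper bound turns the one-round game into an update rule for a small set of experts.

\paragraph{The agnostic case.}
A variant of the price describes the guarantees of the form $c\cdot\OPT+m$ available on each instance, up to a constant factor in $c$ and a factor $O(\Lambda)$ in $m$ (Theorem~\ref{thm:agn}). In particular, $O(\kappa_T(\OPT+\Lambda))$ expected mistakes suffice. This replaces the factor $\Delta^+$ in the agnostic bound of \cite{AYZ} by $\kappa_T=O(1+\min\{\Delta^+,\SLdim\})$.

\paragraph{No combinatorial dimension exists.}
The refutation price optimizes over distributions on all classifiers, and one might hope for a shattered tree instead. We give three obstructions.
\begin{enumerate}
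\item The fractional chromatic number of any hypergraph is, up to a constant factor, a randomized mistake bound (Theorem~\ref{thm:color}). Hence, unless $\mathsf P=\mathsf{NP}$, no parameter whose bounded values can be recognized in polynomial time characterizes randomized learning, even qualitatively.
\item Whether one explicit instance has a finite randomized mistake bound is independent of the axioms of set theory (Theorem~\ref{thm:zfc}).
\item Every regular rate between $1$ and $\sqrt T$ is the optimal rate of some instance (Theorem~\ref{thm:rates}). In contrast, the deterministic mistake bound is always either bounded or equal to $T$.
\end{enumerate}
All three come from one family of graphs. In these graphs a single unqualified agent would give away the target if its true features were seen, but the learner must find a way to see them without rejecting qualified agents.

\subsection{Further Related Work}

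Deterministic bounds in terms of the degree appear in \cite{ABY,CMMS}. The closest work on randomized learners is by Hutton, Melrod and Shao \cite{HMS}. For maximum degree $\Delta$, they prove a realizable upper bound $O(\sqrt{T\,\Ldim(\cH)\log\Delta})$, a worst-case lower bound $\Omega(\min\{\sqrt{T\,\Ldim(\cH)},\Delta\,\Ldim(\cH)\})$, and agnostic regret $O(\sqrt{T\log|\cH|})$. Our graphs extend their lower-bound construction, which hides an index and uses agents with known labels to punish exploration.

The refutation price is a relative of the decision-estimation coefficient \cite{FKQR}, which has been extended to adversarial \cite{FRSS} and constrained adversarial \cite{CR} environments. Our update rule follows the minimax method of \cite{LG,FRSS}, and our change of measure uses a stopped form of the Hellinger chain rule \cite{Jay}. We add a lower bound that loses only constants at every scale, down to a bounded number of mistakes, and an upper bound for classes of any size. The experts for the latter combine the guessing of mistake times \cite{BPS} and of in-neighbors \cite{AYZ} with the splitting of version spaces used in proper online learning \cite{HLM,CM}.

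The first learning problem shown to be independent of ZFC is due to Ben-David et al.\ \cite{BHMSY}. Hanneke and Yang \cite{HY} transferred the phenomenon to bandits. We use the same link between sample compression and cardinality. The additional difficulty here is that our learner may play any classifier, and so can test infinitely many features at once. Finally, finite partial monitoring games have four possible rates \cite{BFPRS} and realizable apple tasting has three \cite{RSRT}, whereas we find a continuum.

\section{Model and Preliminaries}

\subsection{Strategic classification}

Let $G$ be a directed graph on a feature space $\cX$. Let $N[x]$ and $N^-[x]$ be the out- and in-neighborhoods of $x$, both including $x$. We identify a classifier with the set $S\subseteq\cX$ of nodes that it accepts.

\paragraph{Manipulation rule.}
An agent at $x$ presents an adversarially chosen node of $S\cap N[x]$. If there is none, it presents $x$ and is rejected. The \emph{effective labeling} of $S$ gives $x$ the label $+1$ if $S\cap N[x]\ne\emptyset$, and $-1$ otherwise. Let $\cF$ be the set of effective labelings of the nonempty class $\cH$. This is the model of \cite{AYZ}. Our proofs also apply if agents with $x\in S$ are required to stay at $x$.

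\paragraph{Randomized online learning.}
In round $t\in[T]$, the learner chooses a finitely supported distribution $p_t$ over arbitrary classifiers, as a function of the history $(S_s,o_s)_{s<t}$. The adversary sees $p_t$ and chooses an agent $(x_t,y_t)$. Then $S_t\sim p_t$ is drawn, the agent presents $v_t$, and the learner observes $o_t=(v_t,y_t)$. The loss $\ell(S,(v,y))$ is $1$ if $v\in S$ and $y=-1$, or if $v\notin S$ and $y=+1$. It is $0$ otherwise. Put
\[
\Mis=\sum_{t}\ell(S_t,o_t),\qquad \OPT=\min_{f\in\cF}\sum_t\ind{f(x_t)\neq y_t}.
\]
For $c\in[1,\infty]$, let $\M_T(c)$ be the infimum of the $m\ge0$ for which some learner guarantees
\[
\E[\Mis]\le c\cdot\E[\OPT]+m
\]
against every adversary. We use the convention $\infty\cdot0=0$, so $\M_T\triangleq\M_T(\infty)$ is the optimal realizable mistake bound. Let $\M_\infty=\sup_T\M_T$. The symbols $O$ and $\lesssim$ hide absolute constants.

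\subsection{Littlestone dimensions}

We write $\Ldim$ for the classical Littlestone dimension \cite{Lit} and set $d=\Ldim(\cF)$. Every nonempty $V\subseteq\cF$ of finite dimension has a \emph{standard optimal labeling} $f_V$. Its defining property is that, for each $x$, the class
\[
V^x\triangleq\{f\in V: f(x)\ne f_V(x)\}
\]
is empty or has smaller Littlestone dimension than $V$.

An adversary that walks down a tree shattered by $\cF$, choosing labels by fair coins, shows that
\begin{equation}\label{eq:d}
\M_T\ge\tfrac12\min\{d,T\}.
\end{equation}
Against a deterministic learner, the same tree forces $d$ mistakes. By \cite{AYZ}, the optimal deterministic realizable mistake bound is $\SLdim=\SLdim(\cH,G)$. Hence $d\le\SLdim$ and $\M_T\le\SLdim$.

\section{The Refutation Price}\label{sec:price}

In this section and the next, $\cX$ is finite. None of the bounds depends on its size.

A \emph{type} is a triple $(x,y,\sigma)$, where $\sigma$ assigns to each classifier a legal response of an agent at $x$. A \emph{population} $P$ is a distribution over types. Let $P_S$ be the law of the observation $(\sigma(S),y)$. For a distribution $p$ over classifiers and a labeling $f$, define
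\begin{gather*}
L(p,P)=\E_{S\sim p}\,\E_{o\sim P_S}\,\ell(S,o),\qquad
\err(f,P)=\Pr\nolimits_P[f(x)\ne y],\\
D_p(P,Q)=\E_{S\sim p}\sum_o\Big(\sqrt{P_S(o)}-\sqrt{Q_S(o)}\Big)^2 .
\end{gather*}
Thus $L$ is the rate of mistakes, and $D_p$ is the rate at which evidence separating $P$ from $Q$ accumulates. Let $\cF_T\supseteq\cF$ consist of the labelings that, on every set of at most $T$ nodes, agree with some member of $\cF$.

\begin{definition}[Refutation price]
For $c\in[1,\infty]$, let $\kappa_T(c)$ be the least $\kappa\ge1$ with the following property. For every population $Q$ there is a distribution $p$ over classifiers such that
\begin{equation}\label{eq:price}
L(p,Q)\le c\cdot\err(f,P)+\kappa\Big(\frac1T+D_p(P,Q)\Big)
\quad\text{for all populations $P$ and all $f\in\cF_T$.}
\end{equation}
The \emph{refutation price} of $(\cH,G)$ is $\kappa_T\triangleq\kappa_T(\infty)$.
\end{definition}

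The value $\kappa=T$ always has this property, and a least value exists by compactness. For $c=\infty$, only populations labeled perfectly by some $f\in\cF_T$ matter. The term $1/T$ lets the learner tolerate $Q$, and the term $D_p$ lets it refute $Q$.

\begin{theorem}[Randomized mistake bound of every instance]\label{thm:main}
For every $\cH$ and $G$ on a finite feature space and every $T$,
\[
\kappa_T+\min\{d,T\}\ \lesssim\ \M_T+1\ \lesssim\ \kappa_T\Lambda .
\]
In particular, $\rho=\kappa_T+\min\{d,T\}$ satisfies $\rho\lesssim\M_T+1\lesssim\rho^2\ln(1+T(\Delta^-+1))$.
\end{theorem}

The theorem follows from \eqref{eq:d}, the trivial bound $\M_T\le T$, and the case $c=\infty$ of the next two results.

\begin{theorem}[Lower bound part]\label{thm:lower}
For every $c\in[1,\infty]$, we have $\kappa_T(200c)\lesssim\M_T(c)+1$.
\end{theorem}

\emph{Proof sketch.}
Run a good learner against $Q$ until it has made ten times its additive allowance of mistakes, and let $p$ be its average play. If it usually survives all $T$ rounds, then $p$ tolerates $Q$. Otherwise, it behaves differently under $Q$ than under any nearly realizable $P$. That difference must come from its observations, so $p$ refutes $Q$. The full proof is in Appendix~\ref{app:lower}. \qed

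The upper bound uses two lemmas, proved in Appendix~\ref{app:upper}. An \emph{expert} proposes a labeling in each round, as a function of the earlier observations.

\begin{lemma}[Experts]\label{lem:experts}
There is a set of at most $(1+T(\Delta^-+1))^d$ experts, all proposing only labelings in $\cF_T$, such that in every play one of them mislabels at most $\OPT+d$ agents.
\end{lemma}

The learner cannot tell which experts erred, since it does not see $x_t$. The next lemma provides an update that depends only on what it does see.

\begin{lemma}[One-round update]\label{lem:update}
Let $\kappa=\kappa_T(c)$, $\lambda=1/(48\kappa)$ and $\theta=\min\{c/(16\kappa),1\}$. Let $f_1,\dots,f_n\in\cF_T$, and let $\mu$ be a positive probability vector on $[n]$. There are a distribution $p$ and numbers $g_e(S,o)>0$, with $\sum_e\mu_eg_e(S,o)=1$ for all $S$ and $o$, such that for every $e$ and every type $(x,y,\sigma)$,
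\[
\E_{S\sim p}\left[\frac{1+\lambda\ell(S,o)}{\sqrt{g_e(S,o)}}\right]\le1+\frac1T+\theta\,\ind{f_e(x)\ne y},
\qquad\text{where }o=(\sigma(S),y).
\]
\end{lemma}

\begin{algorithm}[h]
\caption{Tolerate or Refute}\label{alg}
\KwIn{Class $\cH$, graph $G$, horizon $T$, parameter $c$.}
Take as experts either $\cF$ or the set from Lemma~\ref{lem:experts}, according to which term attains the minimum in $\Lambda$\;
Let $\mu$ be uniform on the experts\;
\For{$t\in[T]$}{
Apply Lemma~\ref{lem:update} to $\mu$ and the current proposals, obtaining $p_t$ and $g_t$\;
Play $S_t\sim p_t$ and observe $o_t$\;
Set $\mu_e\gets\mu_e\,g_{t,e}(S_t,o_t)$ for every expert $e$\;
}
\end{algorithm}

\begin{theorem}[Upper bound part]\label{thm:upper}
With $\kappa=\kappa_T(c)$, Algorithm~\ref{alg} guarantees against every adversary that
\[
\E[\Mis]\le\min\{4c,\,49\kappa\}\cdot\E[\OPT]+O(\kappa\Lambda).
\]
\end{theorem}

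\section{Agnostic Setting}\label{sec:agn}

Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for every $c$. They therefore describe the whole tradeoff between the multiple of $\OPT$ and the additive term.

\begin{theorem}\label{thm:agn}
For every $\cH$ and $G$ on a finite feature space, every $T$ and every $c\in[1,\infty]$,
\[
\kappa_T(200c)\lesssim\M_T(c)+1\qquad\text{and}\qquad\M_T(4c)\lesssim\kappa_T(c)\,\Lambda .
\]
Moreover, Algorithm~\ref{alg} with $c=\infty$ has $\E[\Mis]\lesssim\kappa_T\,(\E[\OPT]+\Lambda)$ against every adversary.
\end{theorem}

So an instance that is easy in the realizable setting stays easy under label noise. The following proposition, proved in Appendix~\ref{app:degree}, relates this to earlier parameters.

\begin{proposition}\label{prop:degree}
We have $\kappa_T\le\Delta^++2$ and $\kappa_T\lesssim\SLdim+1$.
\end{proposition}

\begin{remark}[Comparison with previous results]
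The deterministic agnostic bound of \cite{AYZ} is $O(\Delta^+(\OPT+\SLdim\cdot\log(T\Delta^-)))$. Theorem~\ref{thm:agn} replaces $\Delta^+$ by $\kappa_T$ and $\SLdim$ by $d$. The gain can be arbitrarily large. For the instance that Theorem~\ref{thm:color} builds from a $2$-colorable hypergraph on $n$ vertices, our bound is $O(\OPT+\log n)$, although both $\Delta^+$ and $\SLdim$ are at least $n-1$.
\end{remark}

\section{No Combinatorial Dimension}\label{sec:no}

All graphs in this section are undirected, and all classes have $\Ldim(\cH)\le2$ and $d\le2$. Full proofs are in Appendix~\ref{app:no}.

\subsection{Impostor graphs}

The construction takes disjoint sets of \emph{keys} $K$, \emph{ports} $O$ and \emph{tolls}, and a nonempty family $\cR$ of subsets of $O$. It also takes a set $Z$ of \emph{secrets}. Each $z\in Z$ has a nonempty set $K_z\subseteq K$ of \emph{valid} keys and a nonempty family $\cJ_z$ of subsets of $O$.

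The graph has a node for each key, port and toll, a \emph{tag} $w_z$ for each secret, and the following further nodes. All edges are listed here.
\begin{itemize}
\item For $R\in\cR$, a \emph{qualified} node $q_R$ is adjacent to all keys, all tolls, and the ports in $R$.
\item For $z\in Z$ and $J\in\cJ_z$, a node $x_{z,J}$ is adjacent to $w_z$, the keys outside $K_z$, and the ports in $J$.
\item A \emph{guard} is adjacent to all nodes $q_R$ and $x_{z,J}$.
\item A \emph{hub} is adjacent to all keys, ports and tags.
\end{itemize}
For each $z$, the hypothesis $h_z$ accepts the hub, one fixed key of $K_z$, and all tags except $w_z$. Its effective labeling is negative exactly on the guard, the tolls, and the nodes $x_{z,J}$ with $J\in\cJ_z$. We call negative agents at these last nodes \emph{impostors}.

The true features of one impostor determine $z$, so $d\le1$. Without manipulation, one mistake on a key and one on a tag suffice to learn $\cH$, so $\Ldim(\cH)\le2$. A strategic learner wants to force an impostor onto its tag. To accept the qualified agents, however, it must accept keys or ports where the impostor can hide, or else risk mistakes on tolls.

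\subsection{Finite instances}

Consider a hypergraph on $[n]$ with a nonempty set $\cE$ of edges, each of size at least two. A set of vertices is \emph{independent} if it contains no edge. Let $\chi_f$ be the fractional chromatic number.

\begin{theorem}\label{thm:color}
From such a hypergraph one can construct, in polynomial time, an instance with
\[
\chi_f/48\le\M_T\le\chi_f\qquad\text{for all }T\ge|\cX|^2 .
\]
\end{theorem}

\emph{Proof sketch.}
Ports are vertices, qualified nodes are edges, and each impostor reaches one port. Without keys, the learner accepts all qualified agents exactly when the ports that it rejects are independent. It catches an impostor when the impostor's port is among them. \qed

Call a parameter $\mathsf{Dim}(\cH,G)$ \emph{checkable} if, for each fixed $k$, one can decide whether $\mathsf{Dim}\le k$ in time polynomial in $|\cX|+|\cH|$. The exponent may depend on $k$. The VC, Littlestone and strategic Littlestone dimensions are all checkable. For the last two, try every root and recurse on its branches to depth $k+1$.

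\begin{corollary}\label{cor:np}
For every constant $k>2$, it is NP-hard to distinguish $\M_\infty\le2$ from $\M_\infty\ge k$. Hence, unless $\mathsf P=\mathsf{NP}$, there is no checkable parameter $\mathsf{Dim}$ with a nondecreasing real-valued function $\psi$ such that all finite instances satisfy
\[
\M_\infty\le\psi(\mathsf{Dim})\qquad\text{and}\qquad\mathsf{Dim}\le\psi(\M_\infty).
\]
Under quasi-polynomial reductions, the hardness holds for $k=2^{(\log|\cX|)^a}$ with some constant $a>0$.
\end{corollary}

The last gap exceeds every polylogarithmic factor, and it appears already at $T=|\cX|^2$. So any characterization as accurate as Theorem~\ref{thm:main} must contain a hard optimization problem, even for instances whose mistake bound is $2$.

\subsection{Infinite instances}

\begin{theorem}\label{thm:zfc}
There is an explicitly defined instance, with $\cX$ of the cardinality of the continuum, for which the following statements are provable in ZFC.
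\begin{enumerate}
\item If $2^{\aleph_0}=\aleph_1$, then one learner makes at most $17$ expected mistakes at every horizon.
\item If $2^{\aleph_0}>\aleph_\omega$, then $\M_T=\Theta(\sqrt T)$.
\end{enumerate}
Consequently, if ZFC is consistent, it neither proves nor refutes that $\M_\infty<\infty$.
\end{theorem}

\emph{Proof sketch.}
A secret is a finite tuple of reals, and ports let the learner read one coordinate per mistake. A valid key is a finite set containing half of the coordinates. Under the continuum hypothesis, seven random coordinates yield a valid key with probability at least $1/2$. When the continuum is large, the adversary finds many reals among which the learner never names one that it has not seen. It draws its qualified agents from the learner's own posterior, so that each attempt to expose an impostor without a key is equally likely to reject a qualified agent. \qed

\subsection{The possible rates}

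\begin{theorem}\label{thm:rates}
Let $\varphi$ be a nondecreasing function on the positive integers such that $\varphi(1)=1$ and $\varphi(T)/\sqrt T$ is nonincreasing. There is an instance on a countable, locally finite graph with
\[
\varphi(T)/56\le\M_T\le3\varphi(T)\qquad\text{for all }T.
\]
Conversely, every instance has $\M_T\ge T/2$ if $d=\infty$, and $\M_T=O(\sqrt{dT\log T})$ for $T\ge2$ otherwise. Thus $\M_T=\Theta(T^\alpha)$ occurs if and only if $\alpha\in[0,1/2]\cup\{1\}$.
\end{theorem}

\section{Discussion and Future Research}

\paragraph{The remaining factor.}
Theorem~\ref{thm:main} is not a constant-factor characterization, since its two sides can differ by a factor of order $\Lambda$. It is open whether a natural multi-round version of the refutation price closes this gap. By Corollary~\ref{cor:np}, such a quantity would not be checkable unless $\mathsf P=\mathsf{NP}$.

\paragraph{Structured graphs.}
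Algorithm~\ref{alg} is not efficient, and impostor graphs have large degrees. It would be useful to know for which geometric manipulation models the refutation price can be computed, and for which it is bounded.

\appendix

\section{Supplementary Materials for Section~\ref{sec:price}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $m=\M_T(c)+1$, and fix a learner with $\E[\Mis]\le c\,\E[\OPT]+m$. Let $k=\lceil10m\rceil$. We show that $\kappa_T(200c)\le1000k$.

Fix $Q$ and run the learner against independent types drawn from $Q$. Let $\tau$ be the round of the $k$-th mistake, or $T$ if there is none. Put
\[
\bar\tau=\E\tau,\qquad p=\frac1{\bar\tau}\,\E\sum_{t\le\tau}p_t .
\]
The event $\{t\le\tau\}$ is determined before round $t$. So $\bar\tau L(p,Q)$ is the expected number of mistakes up to $\tau$, and
\begin{equation}\label{eq:rate}
L(p,Q)\le k/\bar\tau .
\end{equation}
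Fix $P$ and $f\in\cF_T$. We verify \eqref{eq:price}, with parameters $200c$ and $1000k$, in three cases.

\textbf{Case 1: the $k$-th mistake occurs with probability at most $1/2$.} Then $\bar\tau\ge T/2$, so $L(p,Q)\le2k/T$.

\textbf{Case 2: $\bar\tau D_p(P,Q)\ge1/1000$.} Then \eqref{eq:rate} gives $L(p,Q)\le1000k\,D_p(P,Q)$.

\textbf{Case 3: neither holds.} Let $\delta_t=D_{p_t}(P,Q)$, which is determined before round $t$. Under $Q$,
\[
\E\sum_{t\le\tau}\delta_t=\bar\tau D_p(P,Q)<\frac1{1000}.
\]
Let $\tau'$ be the largest integer $s$ with $0\le s\le\min\{\tau,20\bar\tau\}$ and $\sum_{t\le s}\delta_t\le1/50$. The event $\{t\le\tau'\}$ is also determined before round $t$. Let $B$ be the event that $k$ mistakes occur by round $\tau'$. Two applications of Markov's inequality give
\[
\Pr\nolimits_Q[B]\ge\frac12-\frac1{20}-\frac1{20}=\frac25 .
\]

We compare the laws of the history stopped at $\tau'$ under $P$ and under $Q$. The \emph{affinity} of two laws $\alpha,\alpha'$ is $\sum_\omega\sqrt{\alpha(\omega)\alpha'(\omega)}$. We claim that after a history with accumulated sum $a=\sum\delta_t\le1/50$, the two laws of the continuation have affinity at least $1-(1/50-a)/2$. If the history has stopped, the affinity is $1$. Otherwise, the next round has affinity $1-\delta/2$, where $\delta$ is its value of $\delta_t$. Backward induction then gives affinity at least
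\[
\Big(1-\frac\delta2\Big)\Big(1-\frac{1/50-a-\delta}2\Big)\ge1-\frac{1/50-a}2 .
\]
This proves the claim. At $a=0$, it shows that the stopped laws satisfy $\sum(\sqrt\alpha-\sqrt{\alpha'})^2\le1/50$. By the triangle inequality in $\ell_2$,
\[
\Pr\nolimits_P[B]\ge\big(\sqrt{2/5}-\sqrt{1/50}\big)^2>1/5 .
\]

Consider the adversary that draws types from $P$ through round $\tau'$, and afterwards sends agents labeled by $f$. It causes at least $k/5\ge m+k/10$ expected mistakes. Since $f\in\cF_T$, some member of $\cF$ agrees with $f$ on all the nodes used. So $\OPT$ is at most the number of errors of $f$, and $\E[\OPT]\le20\bar\tau\,\err(f,P)$. The learner's guarantee gives $k/10\le20\bar\tau\,c\cdot\err(f,P)$. With \eqref{eq:rate}, we obtain $L(p,Q)\le200c\cdot\err(f,P)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
Index each $N^-[v]$ by numbers in $\{0,\dots,\Delta^-\}$. For each nonempty $V\subseteq\cF$ with $f_V\notin\cF_T$, fix nodes $u^V_1,\dots,u^V_T$ such that no member of $\cF$ agrees with $f_V$ on all of them.

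An expert is a list of at most $d$ instructions $(i,r)\in[T]\times\{0,\dots,\Delta^-\}$. There are at most $(1+T(\Delta^-+1))^d$ such lists. The expert starts with $V=\cF$ and acts as follows in round $t$.
\begin{enumerate}
\item While $f_V\notin\cF_T$, it consumes the next instruction $(i,r)$ and replaces $V$ by $V^x$ for $x=u_i^V$.
\item It proposes $f_V$ and observes $v_t$.
\item If the next instruction has the form $(t,r)$, it consumes it and replaces $V$ by $V^x$, where $x$ has index $r$ in $N^-[v_t]$.
\end{enumerate}
If an instruction needed in step 1 is missing, an index is invalid, or $V$ becomes empty, the expert proposes a fixed member of $\cF$ from then on.

Fix a play, and let $f^\star\in\cF$ attain $\OPT$. We choose the instructions in order. When $f_V\notin\cF_T$, choose $i$ with $f^\star(u_i^V)\ne f_V(u_i^V)$. When $f_V\in\cF_T$, choose the next round $t$ with $f_V(x_t)\ne f^\star(x_t)$, together with the index of $x_t$ in $N^-[v_t]$. End the list if there is no such round.

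Each instruction keeps $f^\star$ in $V$ and lowers $\Ldim(V)$, so there are at most $d$ instructions. The resulting expert disagrees with $f^\star$ on at most $d$ agents.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
\textbf{An additive bound.} Let $I$ be the finite set of pairs consisting of an index $e$ and a type. If $c=\infty$, keep only the pairs with $f_e(x)=y$. We first find $p$ and positive $\gamma_e(S,o)$ with $\sum_e\mu_e\gamma_e=1$ such that, for each pair in $I$,
\begin{equation}\label{eq:add}
\E_{S\sim p}\Big[\gamma_e(S,o)^{-1/2}+\frac{\ell(S,o)}{16\kappa}\Big]-1-\frac2T-\frac c{8\kappa}\ind{f_e(x)\ne y}\le0 .
\end{equation}

Fix a distribution $\nu$ on $I$. Let $\nu_e$ be the marginal of $e$, let $P^e$ be the conditional population, and let $Q=\sum_e\nu_eP^e$. Terms with $\nu_e=0$ are read as zero. Take $p$ from \eqref{eq:price} for this $Q$. Write $D_e=D_p(P^e,Q)$ and $\bar D=\sum_e\nu_eD_e$. Define $\eta$ by $(1-\eta)^{-1/2}=1+1/T$, and set
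\[
\gamma_e(S,o)=\eta+(1-\eta)\frac{\nu_eP^e_S(o)}{\mu_eQ_S(o)},
\]
or $\gamma_e(S,o)=1$ if $Q_S(o)=0$. Then $\sum_e\mu_e\gamma_e=1$. The average of $\gamma_e^{-1/2}$ under $\nu$ and $p$ is at most
\[
\Big(1+\frac1T\Big)\sum_e\sqrt{\mu_e\nu_e}\Big(1-\frac{D_e}2\Big)
\le\Big(1+\frac1T\Big)\Big(1-\frac{\bar D}4\Big)\le1+\frac1T-\frac{\bar D}4 .
\]
Here we used $a\sqrt{\mu_e\nu_e}\le(\mu_e+a\nu_e)/2$ for $a\in[0,1]$.

For the loss, the inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ and \eqref{eq:price} give
\[
L(p,P^e)\le2L(p,Q)+2D_e\le2c\cdot\err(f_e,P^e)+\frac{2\kappa}T+4\kappa D_e .
\]
So the average of $\ell/(16\kappa)$ is at most $\frac c{8\kappa}\Pr_\nu[f_e(x)\ne y]+\frac1{8T}+\frac{\bar D}4$. Adding the two bounds shows that the $\nu$-average of the left side of \eqref{eq:add} is strictly negative.

Each choice of a single $S$ and of $\gamma(S,\cdot)$ gives a vector of left sides in $\R^I$. If the convex hull of these vectors missed the nonpositive orthant, a separating hyperplane would give a distribution $\nu$ with nonnegative average on all of them. We have just excluded this. So some finite mixture of choices satisfies \eqref{eq:add} for all of $I$. Merge choices with the same $S$ by averaging their $\gamma$. This preserves \eqref{eq:add}, because $a\mapsto a^{-1/2}$ is convex.

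\textbf{The multiplicative bound.} Put $g_e=(1+\gamma_e)/2$. Then $g_e^{-1/2}\le\sqrt2$, and $g_e^{-1/2}\le(1+\gamma_e^{-1/2})/2$ by convexity. Since $\sqrt2\lambda\le1/(32\kappa)$,
\[
\frac{1+\lambda\ell}{\sqrt{g_e}}\le\frac12\Big(1+\gamma_e^{-1/2}+\frac\ell{16\kappa}\Big).
\]
By \eqref{eq:add}, the expectation is at most $1+1/T+\frac c{16\kappa}\ind{f_e(x)\ne y}$ for pairs in $I$. For every pair it is also at most $\sqrt2(1+\lambda)<2$. These two bounds prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n$ be the number of experts, and let $f_{t,e}$ be the proposal of $e$ in round $t$. In every play, some expert mislabels at most $\OPT+d'$ agents. Here $d'=0$ if the experts are $\cF$, and $d'=d$ otherwise. In both cases $1+\ln n+d'=O(\Lambda)$. Define
\[
Y_e=\prod_{t=1}^T\frac{1+\lambda\ell(S_t,o_t)}{\sqrt{g_{t,e}(S_t,o_t)}}\,\exp\big(-\theta\,\ind{f_{t,e}(x_t)\ne y_t}\big).
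\]
Given the past, the adversary's behavior in round $t$ is a mixture of types. By Lemma~\ref{lem:update}, each factor has conditional expectation at most $\exp(1/T)$. Hence $\E Y_e\le\exp(1)$.

The weights remain a probability vector, so $\prod_tg_{t,e}(S_t,o_t)\le n$. Considering the best expert, we have in every play
\[
\sum_eY_e\ge(1+\lambda)^{\Mis}\,n^{-1/2}\exp\big(-\theta(\OPT+d')\big).
\]
Taking logarithms and applying Jensen's inequality gives
\[
\ln(1+\lambda)\,\E[\Mis]\le1+\tfrac32\ln n+\theta\,(\E[\OPT]+d').
\]
Finally, $1/\ln(1+\lambda)\le49\kappa$ and $49\kappa\theta\le\min\{4c,49\kappa\}$.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:agn}}\label{app:degree}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
The second bound follows from Theorem~\ref{thm:lower} and $\M_T\le\SLdim$. For the first we use the biased vote of \cite{ABY}. Let $b=\Delta^++2$. Since $\kappa_T\le T$, we may assume that $T\ge b$.

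For $f\in\cF_T$, let $C_f=\cX\setminus\bigcup_{x:f(x)=-1}N[x]$. If $f(x)=+1$, then $C_f$ meets $N[x]$. Otherwise, $N[x]$ would be covered by the neighborhoods of at most $b-1$ negative nodes, and no effective labeling could agree with $f$ on these nodes and on $x$.

Fix $Q$. The constraints \eqref{eq:price} are affine in $p$. By compactness and the minimax theorem, it suffices to show the following. For each finitely supported distribution $\nu$ on pairs $(f,P)$ with $\err(f,P)=0$, some $S$ has $L(S,Q)\le b\,\E_\nu D_S(P,Q)$.

Take $S=\{v:\Pr_\nu[v\in C_f]\ge1/b\}$, and consider a mistaken observation $o$ with $Q_S(o)>0$.

\textbf{False positives.} If $o=(v,-1)$, then $v\in S$. With probability at least $1/b$ we have $v\in C_f$, and then $P_S(o)=0$.

\textbf{False negatives.} If $o=(x,+1)$, then $N[x]\cap S=\emptyset$. By a union bound, $C_f$ misses $N[x]$ with probability at least $1/b$. In that event $f(x)=-1$, so $P_S(o)=0$.

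Thus each mistaken observation contributes at least $Q_S(o)/b$ to $\E_\nu D_S(P,Q)$, as required.
\end{proof}

\section{Supplementary Materials for Section~\ref{sec:no}}\label{app:no}

\subsection{Learners and adversaries on impostor graphs}

\paragraph{Learners.}
To \emph{open} a set $A$ of keys, ports and tolls means to accept exactly $A$, the hub and all tags. Suppose $A$ contains a neighbor of every qualified node. Then the only realizable mistakes are on impostors and on tolls in $A$. An impostor at $x_{z,J}$ must present $w_z$ if $A$ contains no port of $J$ and no invalid key. Whenever one of our learners observes $(w_z,-1)$, it switches to $h_z$ and makes no further mistakes.

\paragraph{Adversaries.}
Fix an integer $m\ge1$ and let $\varepsilon=8m/T\le1/4$. The adversary draws a secret $z$ and labels all agents by the effective labeling of $h_z$. In each round it independently chooses a kind of agent:
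\begin{itemize}
\item an impostor, with probability $\varepsilon$;
\item a qualified node, with probability $1/4$;
\item a uniformly random toll, with probability $1/4$, if there are tolls;
\item the guard, with the remaining probability, which is at least $1/4$.
\end{itemize}
Agents accepted at their own node stay there. Agents other than impostors break ties by a fixed rule that does not depend on $z$.

Call $S$ \emph{clean} if it misses the closed neighborhood of the guard. An unclean $S$ errs on the guard, and so errs with probability at least $1/4$. For each $S$ containing a key, fix one such key $k(S)$. An impostor at $x_{z,J}$ \emph{blends in} if $S$ is clean and one of the following holds.
\begin{itemize}
\item $S$ contains a key and $k(S)\notin K_z$. The impostor then presents $k(S)$.
\item $S$ contains no key and meets $J$. The impostor then presents the first port of $S\cap J$ in a fixed order.
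\end{itemize}
Otherwise the impostor \emph{slips} and responds in any legal way. A slip is a \emph{key slip} if $S$ is clean and contains a key.

\begin{lemma}\label{lem:slip}
Let $\beta\ge4$ and $T\ge24\beta m^2$, and let $\bar M$ be a learner's expected number of mistakes against such an adversary. Suppose the probability that one of the first $m$ impostors slips is at most $1/6+\beta\varepsilon\bar M$. Then $\bar M\ge m/2$.
\end{lemma}

\begin{proof}
Suppose $\bar M<m/2$. Then $\beta\varepsilon\bar M\le4\beta m^2/T\le1/6$. By Chebyshev's inequality, fewer than $m$ impostors arrive with probability at most $8m/(7m)^2<1/6$. So with probability at least $1/2$, at least $m$ impostors blend in. Each is a false positive, so $\bar M\ge m/2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:key}
Suppose there are $n$ secrets and $n$ keys, both indexed by $[n]$, with $K_z=\{z\}$. Suppose $z$ is uniform, and the adversary chooses the sets $R$ and $J$ independently of $z$. Then the probability that the first slip is a key slip by one of the first $m$ impostors is at most $m/n$.
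\end{lemma}

\begin{proof}
Consider a fictitious game in which an impostor facing a clean $S$ with a key always presents $k(S)$. Stop this game at the first slip of another kind. Its history is independent of $z$. It agrees with the real game until the first slip, and that slip is a key slip only if $k(S)=z$. In the fictitious game, the first $m$ impostors present at most $m$ keys, and these include $z$ with probability at most $m/n$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:color} and Corollary~\ref{cor:np}}

\begin{proof}[Proof of Theorem~\ref{thm:color}]
Take $n$ secrets and $n$ keys with $K_z=\{z\}$, and no tolls. Let the ports be the vertices, let $\cR=\cE$, and let $\cJ_z=\{\{i\}:i\in[n]\}$. By linear programming duality,
\[
\frac1{\chi_f}=\max_{\xi}\min_i\Pr_{I\sim\xi}[i\in I]=\min_\pi\max_I\pi(I).
\]
Here $I$ ranges over independent sets, $\xi$ over distributions on them, and $\pi$ over distributions on vertices. Fix optimal $\xi$ and $\pi$, and note that $\chi_f\le n$.

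\textbf{Upper bound.} In each round, draw $I\sim\xi$ and open the ports outside $I$. They meet every edge, so the only mistakes are on impostors. Each impostor is forced onto its tag with probability at least $1/\chi_f$. Hence $\M_T\le\chi_f$.

\textbf{Lower bound.} Let $m=\lfloor\chi_f/12\rfloor$ and suppose $m\ge1$. Draw $z$ uniformly. Qualified nodes are drawn uniformly, and each impostor is at $x_{z,\{i\}}$ for a fresh $i\sim\pi$.

Call $S$ \emph{costly} if it is unclean, or if it has no key and misses some edge. A costly $S$ errs with probability at least $1/(4|\cE|)$. So the expected number of impostors that face a costly classifier is at most $4|\cE|\varepsilon\bar M$.

If $S$ is not costly and has no key, the ports outside $S$ are independent. An impostor facing it slips with probability at most $1/\chi_f$. Together with Lemma~\ref{lem:key}, the probability of a slip among the first $m$ impostors is at most
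\[
\frac mn+\frac m{\chi_f}+4|\cE|\varepsilon\bar M\le\frac16+4|\cE|\varepsilon\bar M .
\]
Since $T\ge|\cX|^2\ge|\cE|n^2\ge96|\cE|m^2$, Lemma~\ref{lem:slip} gives $\M_T\ge m/2$. Whatever the value of $m$, we also have $\M_T\ge1/2$ by \eqref{eq:d}. Thus $\M_T\ge\chi_f/48$.
\end{proof}

These instances have $\SLdim\ge n-1$, as used in Section~\ref{sec:agn}. Against a known $S$, the adversary sends the guard if $S$ is unclean. Otherwise it sends an impostor presenting $k(S)$, or one presenting a port of $S$, or a qualified agent if $S$ has neither keys nor ports. Each round is a mistake and rules out at most one secret. After $n-1$ rounds, any remaining secret realizes the observations.

\begin{proof}[Proof of Corollary~\ref{cor:np}]
For every $\delta>0$, it is NP-hard to distinguish $2$-colorable $4$-uniform hypergraphs from those with no independent set of $\delta n$ vertices \cite{Hol}. In the first case $\chi_f\le2$, and in the second $\chi_f\ge1/\delta$. Theorem~\ref{thm:color} gives the first claim. Given $\mathsf{Dim}$ and $\psi$, testing whether $\mathsf{Dim}\le\psi(2)$ would distinguish $\M_\infty\le2$ from $\M_\infty>\psi(\psi(2))$ in polynomial time.

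For some $a'>0$, it is quasi-NP-hard to distinguish $2$-colorable $12$-uniform hypergraphs from those with chromatic number at least $2^{(\log n)^{a'}}$ \cite{KS}. The chromatic number is at most $(1+\ln n)\chi_f$ by greedy covering, and $|\cX|=n^{O(1)}$. This gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zfc}}

Let $Z=\bigcup_{r\ge1}\R^r$, and let the keys be the finite subsets of $\R$. A key is valid for $z\in\R^r$ if it contains $z_i$ for at least $r/2$ indices $i$. The hypothesis $h_z$ uses the key $\{z_1,\dots,z_r\}$.

The ports are the triples $(r,i,u)$ with $i\in[r]$ and $u\in\R$. Put $J_z=\{(r,i,z_i):i\in[r]\}$, ordered by $i$. Let $\cJ_z=\{J_z\}$ and $\cR=\{J_z:z\in Z\}$. There are no tolls. We abbreviate $x_{z,J_z}$ and $q_{J_z}$ to $x_z$ and $q_z$.

Both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent with ZFC if ZFC is consistent \cite{Jech}. So it suffices to prove the two numbered statements.

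\subsubsection*{Part 1: $2^{\aleph_0}=\aleph_1$}

\textbf{From samples to keys.} This step follows \cite{BHMSY}. Fix a well-order $\preceq$ of $\R$ with countable initial segments. For each $a$, fix an injection $\iota_a:\{b:b\preceq a\}\to\mathbb N$. For a finite nonempty $Y\subseteq\R$ with $\preceq$-largest element $a$, let
\[
\mathrm{key}(Y)=\Big\{b\preceq a:\ \iota_a(b)\le\max_{b'\in Y}\iota_a(b')\Big\}.
\]
This set is finite and contains $Y$. It is determined by two elements of $Y$, namely $a$ and the maximizer.

Draw eight coordinates of $z$ independently and uniformly. Deleting any draw other than two that determine the key leaves the key unchanged, so the deleted draw is still covered. By symmetry, the key of the first seven misses the eighth with probability at most $1/4$. By Markov's inequality, the key of seven random coordinates is valid with probability at least $1/2$.

\textbf{The learner.} Let $O_{r,i}=\{(r,i,u):u\in\R\}$. Open $\bigcup_rO_{r,1}$ until the first mistake. This mistake is on an impostor $x_z$, so realizability fixes $z$ from then on. The observation reveals the length $r$ of $z$. Now repeat the following epoch.
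\begin{enumerate}
\item In each round, draw a fresh uniform $i\in[r]$ and open $O_{r,i}\cup\bigcup_{r'\ne r}O_{r',1}$. Continue until seven mistakes have occurred.
\item Let $Y$ be the set of coordinates that these mistakes revealed. Open only $\mathrm{key}(Y)$ until the next mistake.
\end{enumerate}
As always, the learner switches to $h_z$ as soon as an impostor presents its tag.

Every opened set contains a neighbor of every qualified node, so all mistakes are on impostors. The adversary chooses its agent before $i$ is drawn. Hence the indices drawn in impostor rounds of step 1 may be taken from a fixed sequence of independent uniform indices. Each block of seven yields a valid key with probability at least $1/2$, and a valid key forces the next impostor onto its tag. The expected number of epochs is at most $2$, so the expected number of mistakes is at most $1+2\cdot8=17$.

\subsubsection*{Part 2: $2^{\aleph_0}>\aleph_\omega$}

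For the upper bound, open $\emptyset$ with probability $1/\sqrt T$, and open a fixed key otherwise. This costs at most $\sqrt T$ expected mistakes on qualified agents, and at most $\sqrt T$ on impostors.

For the lower bound, fix a learner and $T\ge96$. Put
\[
m=\lfloor\sqrt{T/96}\rfloor,\qquad r=2m,\qquad s=6mr^{m+1}T .
\]
We use Kuratowski's theorem \cite{Kur}. If $|\Omega|\ge\aleph_{s-1}$ and $\Gamma$ maps $(s-1)$-element subsets of $\Omega$ to finite subsets of $\Omega$, then some $U\subseteq\Omega$ of size $s$ has $u\notin\Gamma(U\setminus\{u\})$ for all $u\in U$.

\textbf{Choosing the reals.} When $S$ is unclean, the guard presents a fixed node $a(S)$. A qualified agent that moves prefers the guard, then $k(S)$, then its first accepted port. The adversary will use only tuples of length $r$. So before the first slip, the node observed in round $t$ is one of the following: the guard, $a(S_t)$, $k(S_t)$, a node $q_{z'}$ with $z'\in\R^r$, or a port $(r,i,u)$.

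For a finite $Y\subseteq\R$, call a history a \emph{$Y$-history} if each $S_t$ lies in the support of the learner's $p_t$, and each observed node has one of these forms with $z'\in Y^r$ or $u\in Y$. There are finitely many $Y$-histories of length less than $T$. Let $\Gamma(Y)$ be the union of the keys $k(S)$ over all $S$ that the learner can play after such a history. Then $\Gamma(Y)$ is a finite subset of $\R$, and $\Gamma$ is monotone.

Take $U\subseteq\R$ of size $s$ from Kuratowski's theorem. By monotonicity, $\Gamma(Y)\cap U\subseteq Y$ for all $Y\subseteq U$. The adversary will use only tuples in $U^r$. Each history without a slip is then a $Y$-history for some $Y\subseteq U$ with $|Y|\le rT$. Therefore, up to and including the round of the first slip, whenever $S_t$ contains a key,
\begin{equation}\label{eq:small}
|k(S_t)\cap U|\le rT .
\end{equation}

\textbf{The adversary.} Draw $z$ uniformly from $U^r$. Before the first slip, let $C_t$ be the set of $z'\in U^r$ such that, in every earlier impostor round, $x_{z'}$ would have blended in at the node actually observed. A qualified agent in round $t$ is $q_{z'}$ for a fresh uniform $z'\in C_t$. After a slip, use any qualified node.

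Condition on the history, on the kinds of all earlier agents, on the earlier qualified nodes, and on there having been no slip. Then $z$ is uniform on $C_t$. Indeed, these data have the same probability for all secrets in $C_t$, and probability zero for the others.

\textbf{Slips other than key slips.} If $S_t$ is unclean, it errs with probability at least $1/4$. Suppose $S_t$ is clean and has no key. An impostor then slips exactly when $S_t\cap J_z=\emptyset$, and $q_{z'}$ is rejected exactly when $S_t\cap J_{z'}=\emptyset$. These two events have the same conditional probability.

In both cases, the conditional probability of a slip in round $t$ is at most $4\varepsilon$ times that of a mistake. Summing over $t$, the probability that the first slip is not a key slip is at most $4\varepsilon\bar M$.

\textbf{Key slips.} Let $I_t$ be the set of indices $i$ for which an earlier impostor presented the port $(r,i,z_i)$. All tuples in $C_t$ agree on $I_t$. Define
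\[
\Phi_t=s^{\,r-|I_t|}/|C_t| .
\]
Initially $\Phi_1=1$, and $\Phi_t$ changes only in impostor rounds.

Consider such a round, and fix $S_t$. The possible ways of blending in correspond to disjoint nonempty parts $C'$ of $C_t$, and $C'$ occurs with probability $|C'|/|C_t|$. A part with new index set $I'$ thus contributes $s^{r-|I'|}/|C_t|$ to the conditional expectation of $\Phi_{t+1}\ind{\text{no slip}}$.

If $S_t$ has a key, there is at most one part, and it has $I'=I_t$. Otherwise, each $i\in I_t$ gives at most one part, with $I'=I_t$, and each $i\notin I_t$ gives at most $s$ parts, with $|I'|=|I_t|+1$. So the conditional expectation is at most $r\Phi_t$. Writing $t_j$ for the round of the $j$-th impostor, induction gives
\[
\E\big[\Phi_{t_j}\ind{t_j\le T\text{ and no earlier slip}}\big]\le r^{j-1}.
\]

For $j\le m$ and $t=t_j$, we have $|I_t|<r/2$. So a valid key must contain $z_i$ for some $i\notin I_t$. By \eqref{eq:small}, at most $r\cdot rT\cdot s^{r-|I_t|-1}$ tuples of $C_t$ make $k(S_t)$ valid. The conditional probability of a key slip is therefore at most $r^2T\Phi_t/s$. Summing over $j\le m$, the first slip is a key slip by one of the first $m$ impostors with probability at most $mr^{m+1}T/s=1/6$.

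Lemma~\ref{lem:slip} with $\beta=4$ now gives $\M_T\ge\frac12\lfloor\sqrt{T/96}\rfloor$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

Note that $1\le\varphi(j)\le\sqrt j$. For each $j\ge1$, let \emph{block $j$} be the impostor graph with $b_j=\lceil\varphi(j)\rceil$ secrets and keys, $K_z=\{z\}$, and $n_j=\lceil j/\varphi(j)^2\rceil$ tolls. It has no ports, so $\cR=\cJ_z=\{\emptyset\}$.

Let $G$ be the disjoint union of the blocks. Let $\cH$ consist of the hypotheses of all blocks, each rejecting everything outside its own block. One positive example identifies the block, and both Littlestone dimensions are at most $1$ within a block. So $\Ldim(\cH)\le2$ and $d\le2$.

\textbf{Upper bound.} Reject everything until the first mistake, which reveals the target's block $j$. From then on, accept only nodes of that block.

If $T\ge j$, open the keys one at a time, moving on after each mistake. This costs at most $b_j\le2\varphi(T)$ further mistakes.

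If $T<j$, let $\eta=\min\{1,\sqrt{n_j/T}\}$. Open a uniformly random toll with probability $\eta$, and a fixed key otherwise. Tolls cause at most $\eta T/n_j$ expected mistakes. Each impostor is forced onto its tag with probability at least $\eta$. The expected number of further mistakes is at most
\[
\frac{\eta T}{n_j}+\frac1\eta\le2\max\Big\{1,\sqrt{T/n_j}\Big\}\le2\max\Big\{1,\varphi(j)\sqrt{T/j}\Big\}\le2\varphi(T).
\]
In both cases $\M_T\le1+2\varphi(T)\le3\varphi(T)$.

\textbf{Lower bound.} Use block $j=T$ with a uniform secret. Let $m=\lfloor\varphi(T)/14\rfloor$ and suppose $m\ge1$. A slip that is not a key slip requires $S$ to be unclean or to have no key in this block. Such an $S$ accepts the guard's agent, accepts a toll, or rejects the qualified agent. So it errs with probability at least $1/(4n_T)$.

By Lemma~\ref{lem:key}, one of the first $m$ impostors slips with probability at most $m/b_T+4n_T\varepsilon\bar M$. We have $m/b_T\le1/6$. Also $n_T\le2T/\varphi(T)^2$, so $96n_Tm^2\le T$. Lemma~\ref{lem:slip} with $\beta=4n_T$ gives $\M_T\ge m/2$. Whatever the value of $m$, we have $\M_T\ge1/2$ by \eqref{eq:d}. Hence $\M_T\ge\varphi(T)/56$.

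\textbf{The converse.} The case $d=\infty$ is \eqref{eq:d}. For $d<\infty$ we use the theorem of Chase and Mehalel \cite{CM}. It gives a map from sequences of labeled examples to finitely supported distributions on $\cF$, whose error probabilities sum to at most $B=O(d\log T)$ along every realizable sequence of length at most $T$.

In each round, play $\emptyset$ with probability $\eta$. Otherwise, play a hypothesis whose effective labeling is drawn from the map's current distribution. Whenever $S_t=\emptyset$, the agent does not move, and we append $(x_t,y_t)$ to the map's input.

Let $a_t$ be the error probability of the current distribution on $(x_t,y_t)$. In every play, the sum of $a_t$ over appended rounds is at most $B$. Given the past and the agent, each round is appended with probability at least $\eta$. So $\eta\,\E\sum_ta_t\le B$, and $\E[\Mis]\le\eta T+B/\eta$. Optimizing over $\eta\in(0,1]$, and using $\M_T\le T$ when $B>T$, gives $\M_T=O(\sqrt{dT\log T})$. \qed

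\end{document}
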